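# Finding Group Steiner Trees with Vertex Weights: Sublinear Dependence on the Group Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The vertex- and edge-weighted *group Steiner tree* problem asks for a lightest tree that meets each of $k$ vertex groups in an undirected graph. Polylogarithmic approximations exist when only edges have weights. Under standard complexity assumptions, recent work rules them out in polynomial time once vertices have weights too. If no group has more than $N$ vertices, the known polynomial-time ratios for general graphs and weights are $O(k^{\varepsilon})$ and $O(N\log k)$.

We show that the linear dependence on $N$ is unnecessary. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm with expected ratio $O(N^{\varepsilon}\log^6k)$. The factor $N^{\varepsilon}$ applies only to the vertex weights of the comparison tree, while its edge weights incur a factor of $O(\log(kN)\log^2k)$. We also show that the exponent of the running time must grow as $\varepsilon$ shrinks, unless $q$-Clique can be decided in polynomial time with an exponent independent of $q$. This holds under any bound on the group size that eventually exceeds every polylogarithm.

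## 1 INTRODUCTION

A *group Steiner tree* connects at least one representative of each of $k$ given vertex groups. The groups may be the alternative pins of circuit components [20], the database tuples that match keywords [7], or the experts who have certain skills [15]. Sun et al. [22] study the version in which both vertices and edges have weights. In team formation, for example, vertex weights are hiring costs, edge weights are communication costs, and a parameter $\lambda$ balances the two. They give fast $(k-1)$-approximation algorithms, and point out how few guarantees are available with vertex weights.

It is now known that vertex weights make the problem harder. With edge weights alone, the ratio $O(\log^2k)$ is attainable in polynomial time [1]. With vertex weights, the directed Steiner tree algorithm of Charikar et al. [5] gives $O(k^{\varepsilon})$ for every fixed $\varepsilon>0$. Belgi and Nutov [2] show that no deterministic polynomial-time algorithm has a polylogarithmic ratio, unless FPT = W[1].

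This hardness needs large groups. Let $N$ be the size of the largest group. When $N=1$, the ratio $2\ln k$ is attainable [14]. For larger $N$, the best bound in terms of $N$ that we know of comes from a folklore argument. Solve the flow relaxation, keep in each group a vertex that receives flow at least $1/N$, scale the solution by $N$, and round it as a vertex-weighted Steiner tree [11]. The resulting ratio is $O(N\log k)$. With edge weights alone, the dependence on $N$ is only logarithmic [10]. This leaves the question of what vertex weights cost as a function of the group size.

We answer this question as follows, where $n$ is the input size.

- We transform the problem into one on a random hierarchy of clusters with *hubs* (Section 3). The transformation loses a factor of $O(\log(kN))$, and it charges the hubs to vertex weights only.

- We develop a randomized algorithm, HubAPP, with an integer parameter $h\ge0$ and a time complexity of $n^{O(h+1)}$ (Section 4). Against every feasible tree, its expected weight is at most $\alpha$ times the regulated edge weight of that tree plus $\beta$ times its regulated vertex weight, where
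$$\alpha=O\big(\log(kN)\log^2k\big),\qquad \beta=\alpha\cdot O\big(N^{1/(h+1)}\log^2k\,\log\log k\big).$$
This gives the ratio $O(N^{\varepsilon}\log^6k)$ in polynomial time for every fixed $\varepsilon>0$. For example, when $N=2^{\sqrt{\log k}}$, the ratio drops from $O(N\log k)$ to $O(N^{\varepsilon})$. It also gives a polylogarithmic ratio in $n^{O(1+\log N/\log\log k)}$ time. The known exponent has $\log k$ in place of $\log N$.

- We show that a power of $N$ is the right form for the guarantee (Section 5). Assume that the time exponent of $q$-Clique is unbounded in $q$. Then no single polynomial time bound gives $N^{\varepsilon}$ times a fixed polylogarithm for all $\varepsilon>0$, even when groups are barely larger than polylogarithmic.

These results are theoretical, and we report no experiments. HubAPP solves large linear programs. It improves the overall ratio when $N$ exceeds a fixed power of $\log k$ and is small compared with $k$.

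## 2 PROBLEM FORMULATION

Let $G(V,E,w,c)$ be a connected undirected graph with nonnegative rational vertex weights $w$ and edge weights $c$. Let $\Gamma$ be a family of nonempty, possibly overlapping, vertex groups. We write $k=|\Gamma|\ge2$ and $N=\max_{g\in\Gamma}|g|$. A tree in $G$ is *feasible* if it meets every group.

**Problem 1** (Vertex- and Edge-Weighted Group Steiner Tree [7, 22]). *Given $G$, $\Gamma$ and a rational $\lambda\in[0,1]$, find a feasible tree $T$ that minimizes*
$$c_\lambda(T)=(1-\lambda)\,w(T)+\lambda\,c(T),$$
*where $w(T)$ and $c(T)$ are the total vertex weight and the total edge weight of $T$.*

Logarithms are binary unless written $\ln$, and they count as at least 1 in asymptotic bounds. Except in Theorem 2 and Corollary 1, we absorb $1-\lambda$ into $w$ and $\lambda$ into $c$, so that $c_\lambda(T)=w(T)+c(T)$.

A *member* of a group $g$ is a pair $(g,v)$ with $v\in g$. Let $G^+$ be $G$ with every member $(g,v)$ attached to $v$ as a new leaf. These leaves and their edges have weight zero. Let $lw(x,y)$ be the least total weight of the vertices and edges on a path from $x$ to $y$ in $G^+$, endpoints included. Put
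$$L=\min_{r\in V}\ \max_{g\in\Gamma}\ \min_{u\text{ a member of }g} lw(r,u).$$
Every feasible tree weighs at least $L$. Joining a minimizing $r$ to all groups by lightest paths gives a feasible tree $\Theta_0$ of weight at most $kL$. If $L=0$, then $\Theta_0$ is optimal. Otherwise, we scale all weights so that $L=2k$. It then suffices to compete with feasible trees $T$ such that
$$2k\le c_\lambda(T)\le 2k^2. \tag{1}$$

## 3 FROM GROUP STEINER TREES TO HUB PLANS

A tour around a tree pays for a vertex once per incident edge. As Sun et al. [22] observe, this is why metric arguments fail with vertex weights. In this section, we add to a metric hierarchy a device that pays for such a vertex once.

### 3.1 A random hierarchy

Fix $r\in V$. Let $U$ be the set of members $u$ with $lw(r,u)\le2k^2$, so that $|U|\le kN$. For distinct $u,u'\in U$, put $d(u,u')=lw(u,u')+2$. This is a metric of diameter at most $2^D$, where $D=\lceil\log(4k^2+2)\rceil$. Let $B(u,t)$ denote its closed balls. We use the random partition of Calinescu, Karloff and Rabani [3], in the following form.

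**Lemma 1** (Mendel and Naor [17, Lemma 3.1]). *For every $\Delta>0$, one can sample in polynomial time a partition of a finite metric space into parts of diameter at most $\Delta$ such that, for every point $u$ and every $0<t\le\Delta/8$,*
$$\Pr[B(u,t)\text{ lies in one part}]\ge\left(\frac{|B(u,\Delta/8)|}{|B(u,\Delta)|}\right)^{16t/\Delta}.$$

For each $0\le i<D$, sample such a partition $Q_i$ of $U$ with $\Delta=2^i$. The *clusters* of level $i$ are the parts of the common refinement of $Q_i,\dots,Q_{D-1}$. The only cluster of level $D$ is $U$. Equal sets on different levels count as different clusters.

The clusters form a rooted tree, which we call the *hierarchy*. A cluster $C$ of level $i$ has diameter at most $\Delta(C):=2^i$, and the clusters of level 0 are single members. We write $C\prec A$ if $C$ is a proper descendant of $A$.

### 3.2 Hubs and plans

For a vertex $v\in V$ and a cluster $C$, let
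$$gap(v,C)=\min_{u\in C}lw(v,u)-w(v).$$
This is the cost of reaching $C$ from $v$ once $v$ has been paid for. A *hub* is a pair $(A,v)$ with $w(v)+gap(v,A)\le\Delta(A)$. It *serves* a cluster $C$ if $C\prec A$ and $gap(v,C)\le\Delta(C)$.

A *plan* consists of a set of clusters with a root $R$, a set of hubs at these clusters, and one *link* into each of its clusters $C\ne R$. The link comes from another cluster $A$ of the plan, and is of one of two kinds.

- In a *plain link*, $A$ is the parent of $C$ in the hierarchy.
- In a *hub link*, a designated hub $(A,v)$ of the plan serves $C$.

Links go down in level, so they form a tree rooted at $R$. The *cluster price* of a plan is the sum of $\Delta(C)$ over its clusters. Its *hub price* is the sum of $\Delta(A)$ over its hubs $(A,v)$. The *members of a plan* are its clusters of level 0.

**Theorem 1.** *(a) Let $T$ be a feasible tree that contains $r$ and satisfies (1). For each outcome of the hierarchy, one can choose a plan with exactly one member of every group, such that the expected cluster price is $O(\log(kN))\cdot c_\lambda(T)$ and the expected hub price is $O(\log(kN))\cdot w(T)$.*

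*(b) Any plan with a member of every group can be turned, in polynomial time, into a feasible tree whose weight is at most twice the sum of the two prices.*

All proofs are in the supplement that follows the references.

**Example.** Let $G$ be a star whose center $v$ has weight $2k$, and let all other weights be zero. Let each of its $k$ leaves be a group. Members are at distance $2k+2$ from each other, so plain links alone cost $\Omega(k^2)$. Instead, take a cluster $A$ that contains all members and has $\Delta(A)=O(k)$. The hub $(A,v)$ serves every member, and the total price is $O(k)$.

## 4 AN $O(N^{\varepsilon}\log^6k)$-APPROXIMATION ALGORITHM

It is hard to find a cheap plan, because the right choices inside a cluster can depend on which hub serves it. A relaxation that remembers all hubs on a path has size $n^{\Theta(D)}$. Our relaxation can remember any $h$ of them, and we decide which ones after solving it.

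If a step into a cluster is likely, we forget its hub, and buy extra hubs so that one of them probably serves the cluster. If the step is unlikely, we remember its hub. The key observation is that a small group cannot receive much of its flow through many unlikely steps.

### 4.1 The linear program

Fix a root cluster $R$, and put
$$\tau=D^2\big\lceil(2N)^{1/(h+1)}\big\rceil,\qquad \kappa=\tau\lceil\ln(2D)\rceil .$$
A *history* is a sequence of steps starting at $R$. We also write $R$ for the history with no steps. A history $\sigma$ that ends at the cluster $A=C(\sigma)$ can be extended by:

- a *plain step* to a child of $A$ in the hierarchy;
- an *anonymous step* to any $C\prec A$, giving the history $\sigma(C,*)$;
- a *named step* to any $C$ served by a hub $(A,v)$, giving $\sigma(C,v)$, provided that $\sigma$ has fewer than $h$ named steps.

Each history $\sigma$ has a *mass* $x_\sigma\ge0$, a variable $z_{\sigma,v}\ge0$ for each hub $(C(\sigma),v)$, and a vector $y_\sigma\ge0$ indexed by all clusters and hubs. The vector describes the part of the plan at and below $\sigma$.

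For such a vector $y$, let $y(g)$ be the sum of $y(\{u\})$ over the members $u\in U$ of $g$. Let $\|y\|$ be the maximum of all coordinates of $y$ and all values $y(g)$. Write $e$ for unit vectors. For every history $\sigma$, with $A=C(\sigma)$, we require
$$y_\sigma=x_\sigma e_A+\sum_v z_{\sigma,v}\,e_{(A,v)}+\sum_{\sigma'}y_{\sigma'}, \tag{2}$$
$$\|y_\sigma\|\le x_\sigma, \tag{3}$$
$$x_{\sigma(C,*)}\le\sum_{v:\ (A,v)\text{ serves }C}z_{\sigma,v}\qquad\text{for all }C\prec A. \tag{4}$$
In (2), $\sigma'$ ranges over the extensions of $\sigma$ by one plain or anonymous step. If $\sigma$ has fewer than $h$ named steps, we also require
$$y_{\sigma(C,*)}=\sum_v y_{\sigma(C,v)}\qquad\text{for all }C\prec A, \tag{5}$$
$$\Big\|\sum_C y_{\sigma(C,v)}\Big\|\le z_{\sigma,v}\qquad\text{for all hubs }(A,v). \tag{6}$$
Finally, we require $x_R=1$, and $y_R(g)=1$ for all $g\in\Gamma$. The program $LP(R)$ minimizes
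$$\sum_C\Delta(C)\,y_R(C)+(1+\kappa)\sum_{(A,v)}\Delta(A)\,y_R(A,v).$$

**Lemma 2.** *If a plan with root $R$ has exactly one member of every group, then $LP(R)$ is feasible. Its value is at most the cluster price of this plan plus $1+\kappa$ times its hub price.*

### 4.2 The rounding

Take an optimal solution, and ignore histories of mass zero. An anonymous extension $\sigma(C,*)$ is *likely* if its mass is at least $x_\sigma/\tau$, and *unlikely* otherwise.

We define the *retained* histories from the top down. The history $R$ is retained. If $\sigma$ is retained, then so are:

- its plain extensions;
- its likely anonymous extensions;
- its named extensions $\sigma(C,v)$ for which $\sigma(C,*)$ is unlikely.

If a retained $\sigma$ already has $h$ named steps, then its unlikely extensions have no replacement. We call them *lost*.

**Lemma 3.** *For every group $g$, the sum of $y_\sigma(g)$ over all lost histories $\sigma$ is at most $N(D^2/\tau)^{h+1}\le1/2$.*

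A *round* activates $R$. It then processes every active history $\sigma$, with $A=C(\sigma)$, using independent coins.

1. Activate each retained plain or anonymous extension $\sigma'$ with probability $x_{\sigma'}/x_\sigma$.
2. Open each hub $(A,v)$ with probability $z_{\sigma,v}/x_\sigma$. If it is opened in this way, activate each retained $\sigma(C,v)$ with probability $x_{\sigma(C,v)}/z_{\sigma,v}$.
3. In addition, open each hub $(A,v)$ with probability $\min\{1,\kappa z_{\sigma,v}/x_\sigma\}$. This activates nothing.

An active history is *connected* if, for each of its prefixes of the form $\sigma(C,*)$, rule 3 opened at $\sigma$ a hub that serves $C$. The round outputs the end clusters of the connected histories and the hubs opened at these histories.

**Lemma 4.** *The output of a round forms a plan with root $R$. The expected sum of its two prices is at most the value of $LP(R)$. For each group, it contains a member of that group with probability at least $1/(8D+4)$.*

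### 4.3 The HubAPP algorithm

**Description of HubAPP.** Algorithm 1 tries every vertex $r$ and every root cluster $R$. For each pair, it combines enough rounds to reach all groups with probability at least $1-1/k$. The tree $\Theta_0$ is the fallback.

**Algorithm 1** The HubAPP algorithm

```
Input:  a graph G, groups Γ, a regulating weight λ, an integer h ≥ 0
Output: a feasible tree Θ
 1: Compute L and Θ0; set Θ = Θ0; if L = 0, return Θ
 2: Scale the regulated weights so that L = 2k
 3: for each r in V such that U has a member of every group do
 4:     Sample the hierarchy on U
 5:     for each cluster R such that LP(R) is feasible do
 6:         Solve LP(R) and find the retained histories
 7:         Take the union of ⌈(16D + 8) ln k⌉ independent rounds
 8:         if the union has a member of every group then
 9:             Turn it into a tree (Theorem 1(b))
10:             Replace Θ by this tree if it is lighter
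11: Return Θ
```

**Approximation guarantee of HubAPP.**

**Theorem 2.** *HubAPP always returns a feasible tree $\Theta$. For every feasible tree $T$,*
$$\mathbb E[c_\lambda(\Theta)]\le\alpha\cdot\lambda\,c(T)+\beta\cdot(1-\lambda)\,w(T),$$
*where*
$$\alpha=O\big(\log(kN)\log^2k\big),\qquad\beta=O\big(N^{1/(h+1)}\log(kN)\log^4k\,\log\log k\big).$$
*The hidden constants are absolute.*

**Time complexity of HubAPP:** $n^{O(h+1)}$.

A history is determined by its end cluster, by at most $h$ vertex names, and by the status of each level. A level is either skipped or entered by one of three kinds of step. Thus, there are at most $(D+1)|U|\cdot4^D\cdot|V|^h$ histories. Since $4^D=O(k^4)$, each linear program has size $n^{h+O(1)}$, and there are polynomially many of them.

Theorem 2 has the following consequences. The first allows a few groups to be arbitrarily large, and the last controls the two kinds of weight separately.

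**Corollary 1.** *There are randomized algorithms with the following guarantees.*

*(a) Let $s\le\min\{k,N\}$ be the least positive integer such that at most $s$ groups have more than $s$ vertices. For every fixed $\varepsilon>0$, the expected ratio $O(s^{\varepsilon}\log^6k)$ is attainable in polynomial time.*

*(b) The expected ratio $O(\log(kN)\log^6k)$ is attainable in $n^{O(1+\log N/\log\log k)}$ time.*

*(c) Given budgets $w_0,c_0>0$ such that some feasible tree $T$ has $w(T)\le w_0$ and $c(T)\le c_0$, one can find a feasible tree $\Theta$ with $w(\Theta)\le4\beta w_0$ and $c(\Theta)\le4\alpha c_0$, in $n^{O(h+1)}$ time and with probability at least $1/2$.*

## 5 HARDNESS FOR SMALL GROUPS

One might hope to replace the time in Corollary 1(b) by $N^{O(\log N)}\cdot n^{O(1)}$. That would give a polylogarithmic ratio in polynomial time for moderately small groups. Hard instances with large groups do not exclude this, so we construct hard instances in which the group size can be chosen freely.

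We adapt the staged construction of Hajiaghayi and Yun [12] and of Belgi and Nutov [2]. Our change is to spread a codeword over many matrices, each with a constant number of rows. The gap is then a fixed power of the bound on the group size, while the graph keeps polynomial size.

**Theorem 3.** *For every $q\ge3$, there is an integer $K$ with the following property. Given a graph $H$ on $\nu$ vertices and an integer $\ell\ge1$ with $2^{K\ell}\le\nu$, one can construct an instance of Problem 1 with zero edge weights, size $n\ge\nu$ and $N\le2^{K\ell}$ such that:*

- *if $H$ has a $q$-clique, the optimum is at most $\binom q2$;*
- *otherwise, the optimum is at least $2^{\ell/32-1}$.*

*The construction takes $\nu^{O(1)}$ time, with an exponent independent of $q$ and $\ell$.*

**Corollary 2.** *Fix constants $c_1,c_2\ge1$ and a function $F(n)$ that eventually exceeds every power of $\log n$. Suppose that, for every $\varepsilon>0$, some $O(n^{c_1})$-time algorithm has ratio $O(N^{\varepsilon}\log^{c_2}n)$ on the instances with $N\le F(n)$. Then there is a constant $c_3$ such that, for every $q$, $q$-Clique on $\nu$ vertices can be decided in $O(\nu^{c_3})$ time. If the ratios hold in expectation, the Clique algorithms are randomized with one-sided error.*

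The conclusion would contradict the nonuniform version of FPT $\ne$ W[1], or its randomized analogue. Under that assumption, no polynomial-time algorithm has a polylogarithmic ratio for groups of size up to $F(n)$. HubAPP attains every fixed power of $N$, up to a polylogarithmic factor.

## 6 RELATED WORK

**Group Steiner tree algorithms.** Exact algorithms [7, 16] take time exponential in $k$. For edge weights, the rounding of Garg, Konjevod and Ravi [10], combined with tree embeddings [8], gives $O(\log n\log N\log k)$. Hajiaghayi and Yun [12] obtain $O(\log n\log k)$, and Belgi and Nutov [1] obtain $O(\log^2k)$. The exponent 2 is optimal unless NP has quasi-polynomial Las Vegas algorithms [13].

For vertex weights, polylogarithmic ratios in polynomial time are known for planar graphs [6] and for bounded treewidth [4]. The closest work to ours is [2], which obtains them for bounded degree, for excluded minors, and for a bounded number of distinct vertex weights. By rounding weights and subdividing edges, the last result already separates a polylogarithmic factor on edges from a factor $n^{\varepsilon}$ on vertices. The new feature of Theorem 2 is the dependence on the group size, with no restriction on the graph or the weights.

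**Techniques.** Our hierarchy and its telescoping analysis follow [3, 8, 17]. Hubs are related to the spiders of Klein and Ravi [14], and to the facility location view of vertex weights due to Naor, Panigrahi and Singh [18]. Conditioning along paths comes from the work of Rothvoß [21] and Friggstad et al. [9] on layered directed graphs, where the number of conditioning steps grows with the number of layers. The second-moment bound in Lemma 4 is the standard analysis of the rounding in [10], in the form used in [21]. Our main addition is to condition only at unlikely steps, and to bound their number through the group size (Lemma 3).

**Hardness.** Hajiaghayi and Yun [12] show that an effectively subpolynomial ratio for directed Steiner trees in deterministic polynomial time implies FPT = W[1]. Belgi and Nutov [2] prove superpolylogarithmic hardness with vertex weights, and survey concurrent work. In the proof of Theorem 3, the stages, the linear records whose image shrinks under a false claim, and the charging of groups to choices come from these two papers. As far as we know, their results do not give hardness for small groups.

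## 7 CONCLUSIONS AND FUTURE WORK

Up to polylogarithmic factors, vertex weights cost at most an arbitrarily small fixed power of the group size in randomized polynomial time. If the time exponent of $q$-Clique is unbounded, no single polynomial time bound attains all of these powers.

We have not determined the best logarithmic factors. In particular, we do not know whether $O(N^{\varepsilon}\log k)$ is attainable. It would also be useful to obtain a guarantee sublinear in $N$ at the speed of the algorithms in [22].

---

# Supplemental Materials

**Road map.** Section S1 proves the transformation (Theorem 1). Section S2 analyzes the linear program and its rounding (Lemmas 2–4). Section S3 proves the guarantee of HubAPP (Theorem 2 and Corollary 1). Section S4 proves the hardness results (Theorem 3 and Corollary 2).

## S1 THE TRANSFORMATION

For a nonempty set $X\subseteq U$, let $top(X)$ be the lowest cluster that contains $X$.

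**Lemma 5.** *If a fixed set $X$ has diameter at most $t$, where $t\ge1$, then $\mathbb E[\Delta(top(X))]=O(t\log(kN))$.*

*Proof.* If $top(X)$ has level $i+1$, then $Q_i$ splits $X$. Hence,
$$\mathbb E[\Delta(top(X))]\le1+\sum_{i<D}2^{i+1}\Pr[Q_i\text{ splits }X].$$
The terms with $2^i<8t$ sum to at most $32t$. Fix $u\in X$, so that $X\subseteq B(u,t)$. By Lemma 1 and $1-e^{-x}\le x$, every other term is at most
$$32t\,\ln\frac{|B(u,2^i)|}{|B(u,2^{i-3})|}.$$
These terms telescope to at most $96t\ln|U|$. □

*Proof of Theorem 1(a).* For each group, choose one member whose vertex lies in $T$. By (1), these members are in $U$. Attach them to $T$, root the result at $r$, and delete all branches without a chosen member. The leaves of the resulting rooted tree are exactly the $k$ chosen members.

**Cutting the tree.** For a node $x\ne r$, let $\mu(x)$ be the least weight of a path that goes from the parent of $x$ through $x$ down to a leaf, not counting the weight of the parent. At each internal node, call one child of least $\mu$ the *first* child. Let $u(x)$ be the leaf reached from $x$ by following first children. The path to $u(x)$ attains $\mu(x)$.

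There are $k-1$ non-first children. Their paths, without the parents, are disjoint. Thus,
$$\sum_{x\text{ non-first}}\mu(x)\le c_\lambda(T). \tag{7}$$

Call a non-first child $x$ of $v$ *detached* if $\mu(x)+2\le w(v)$. Delete the edge above every detached child, and call the components *strands*. Every node $x$ lies in the same strand as $u(x)$. In particular, every strand contains a chosen member.

List the members of each strand in depth-first order. The tree paths between consecutive members use each edge at most twice. They use a vertex $v$ at most $2+j_v$ times, where $j_v$ counts the non-first children of $v$ that are not detached. Each such child $x$ has $w(v)<\mu(x)+2$. By (7) and (1), summing over all strands gives
$$\sum_{u,u'\text{ consecutive}}d(u,u')\le2c_\lambda(T)+\big(c_\lambda(T)+2k\big)+2k\le5c_\lambda(T). \tag{8}$$
None of this depends on the hierarchy.

**Choosing hubs.** Let $v$ be a vertex with a detached child. Let $X_v$ consist of $u(v)$ and the leaves $u(x)$ of its detached children $x$. Each of these leaves is reached from $v$ at an additional weight of at most $w(v)-2$. Thus, $X_v$ has diameter at most $3w(v)$.

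Let $A_v$ be the lowest cluster that contains $X_v$ and has $\Delta(A_v)\ge2w(v)$. It exists because $2^D\ge4k^2\ge2w(v)$. Then $(A_v,v)$ is a hub, and we put it in the plan. We have $\Delta(A_v)\le\Delta(top(X_v))+4w(v)$. By Lemma 5, the expected hub price is $O(\log(kN))\,w(T)$.

**Choosing clusters.** The plan contains the $k$ chosen members and the following paths of the hierarchy.

1. For consecutive members $u,u'$ of a strand, the paths from $\{u\}$ and from $\{u'\}$ up to $top(\{u,u'\})$.
2. For each detached child $x$, the path from $\{u(x)\}$ up to the first cluster $C$ with $\Delta(C)\ge\mu(x)$.
3. For each hub $(A_v,v)$, the path from $\{u(v)\}$ up to $A_v$.

The price of an upward path is less than twice that of its highest cluster. By (8) and Lemma 5, the paths of type 1 have expected price $O(\log(kN))\,c_\lambda(T)$. By (7) and (1), the members and the paths of type 2 have price $O(c_\lambda(T))$. The paths of type 3 cost at most twice the hub price. This proves the bound on the cluster price.

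**Choosing links.** Call the connected components of the chosen clusters in the hierarchy *blocks*. Every block contains a chosen member. By the paths of type 1, all members of a strand lie in one block, and we assign the strand to that block. Give a plain link to every cluster that is not the highest in its block.

Consider a block that does not contain the strand of $r$, and let $C$ be its highest cluster. Among its strands, take one whose top node $x$ has the least depth. Then $x$ is a detached child of some vertex $v$, and the strand of $v$ belongs to another block. By the path of type 3, $A_v$ belongs to that other block.

Both $C$ and $A_v$ contain $u(x)$, and the whole path from $\{u(x)\}$ to $C$ lies in the block of $C$. Therefore, $C\prec A_v$. By the path of type 2,
$$\Delta(C)\ge\mu(x)\ge gap(v,C).$$
So $(A_v,v)$ serves $C$, and we give $C$ this hub link. The only cluster left without a link is the highest one in the block that contains the strand of $r$. It is the root of the plan. □

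*Proof of Theorem 1(b).* Fix a member $rep(C)$ in each cluster $C$. We build a subgraph of $G^+$.

- For a plain link from $A$ to $C$, join $rep(A)$ to $rep(C)$. This costs at most $\Delta(A)=2\Delta(C)$.
- For a hub $(A,v)$, join $rep(A)$ to the member of $A$ nearest to $v$, and join that member to $v$. This costs at most $2\Delta(A)$, including $w(v)$.
- For a hub link through $(A,v)$ to $C$, join $v$ to the nearest member of $C$, and join that member to $rep(C)$. As $v$ is already paid for, this costs at most $2\Delta(C)$.

The subgraph is connected and contains a member of every group. Since $k\ge2$, it also contains the vertex to which each of its members is attached. Delete the members, which are leaves, and take a spanning tree. □

## S2 THE LINEAR PROGRAM AND ITS ROUNDING

*Proof of Lemma 2.* Set $x_\sigma=1$ if $\sigma$ follows a path of the plan from $R$, where each plain link is taken as a plain step, and each hub link is taken either anonymously or under the name of its designated hub. For such a history, let $y_\sigma$ be the indicator vector of the clusters and hubs in the subtree of the plan rooted at $C(\sigma)$. Set $z_{\sigma,v}=1$ if $(C(\sigma),v)$ is a hub of the plan. Set all other variables to zero.

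Equation (2) splits a subtree at its root. Constraints (4) and (5) hold because each hub link has exactly one designated hub. Constraints (3) and (6) hold because each cluster, hub and group occurs at most once in the plan, and a hub link uses a hub of the plan. Finally, $y_R$ is the indicator vector of the whole plan. □

We record some facts about any feasible solution. By induction on the level in (2), $y_\sigma$ is supported on $C(\sigma)$, its descendants, and the hubs at these clusters. Moreover,
$$y_\sigma(C(\sigma))=x_\sigma,\qquad y_\sigma(C(\sigma),v)=z_{\sigma,v}.$$
With (2), (3) and (6), this shows that all probabilities used in a round are at most 1. By (3), a history of mass zero has $y_\sigma=0$, so it can be ignored.

Let $\rho$ be a retained history. Expand $y_\rho$ by (2), replace each unlikely extension that is not lost by its named extensions using (5), and repeat. We obtain
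$$y_\rho=\sum_{\sigma\text{ retained}}\Big(x_\sigma e_{C(\sigma)}+\sum_vz_{\sigma,v}\,e_{(C(\sigma),v)}\Big)+\sum_{\sigma\text{ lost}}y_\sigma, \tag{9}$$
where both outer sums range over the histories that have $\rho$ as a prefix.

*Proof of Lemma 3.* Fix a member $u\in U$. For $0\le i\le h$, let $M_i$ be the total mass of the unlikely extensions $\sigma(C,*)$ such that $u\in C$ and $\sigma$ is a retained history with exactly $i$ named steps. Put $M_{-1}=1$. We claim that
$$M_i\le\frac{D^2}{\tau}\,M_{i-1}. \tag{10}$$

Call a retained history an *entry* if it is $R$ or ends with a named step. Consider the entries with $i$ named steps whose end cluster contains $u$. Their total mass is at most $M_{i-1}$. For $i=0$, this holds because $x_R=1$. For $i\ge1$, it follows from (5) at the coordinate $C$.

Every $\sigma$ that contributes to $M_i$ has one of these entries as a prefix. Fix such an entry $\rho$. The history $\sigma$ ends at a cluster $A$ of positive level that contains $u$, and there are at most $D$ such clusters. For each of them, by (9) and (3), the retained histories that have prefix $\rho$ and end at $A$ have total mass at most
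$$y_\rho(A)\le x_\rho .$$
Each such $\sigma$ has at most $D$ anonymous extensions to clusters that contain $u$, and each unlikely one has mass less than $x_\sigma/\tau$. Thus, $\rho$ accounts for at most $(D^2/\tau)\,x_\rho$ of $M_i$. Summing over $\rho$ proves (10).

A lost history $\sigma$ has $y_\sigma(\{u\})\le x_\sigma$, and this value is zero unless $u\in C(\sigma)$. Hence,
$$\sum_{\sigma\text{ lost}}y_\sigma(\{u\})\le M_h\le(D^2/\tau)^{h+1}\le\frac1{2N}.$$
Summing over the at most $N$ members of $g$ proves the lemma. □

*Proof of Lemma 4.* Every prefix of a connected history is connected. The last step of a connected history is either plain, or enters a cluster served by a hub opened at the preceding history. So each output cluster other than $R$ can be given a link, and the output is a plan.

**Price.** By induction, each retained history $\sigma$ is active with probability $x_\sigma$. A hub $(C(\sigma),v)$ is opened at $\sigma$ with probability at most $(1+\kappa)z_{\sigma,v}$. By (9) with $\rho=R$, the expected total price is at most the value of $LP(R)$.

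**Activating a member.** Arrange the retained histories in a tree by the prefix relation. Between $\sigma$ and its retained extensions $\sigma(C,v)$ with a common name $v$, insert one node of mass $z_{\sigma,v}$. This tree has at most $2D+1$ layers. Rules 1 and 2 activate each child of an active node independently, with probability equal to the ratio of their masses.

Fix a group $g$. Call a retained history a *target* if it ends at a member of $g$. Targets are leaves of the tree. For a node $p$, let $f(p)$ be the total mass of the targets at or below $p$. By (9) and Lemma 3, $f(R)\ge1/2$. By (9), (3) and (6), every node satisfies $f(p)\le mass(p)$.

Let $X$ be the number of active targets, so that $\mathbb E[X]=f(R)$. Two targets $\sigma,\sigma'$, possibly equal, with lowest common ancestor $p$ are both active with probability $x_\sigma x_{\sigma'}/mass(p)$. Therefore,
$$\mathbb E[X^2]\le\sum_p\frac{f(p)^2}{mass(p)}\le\sum_pf(p)\le(2D+1)f(R).$$
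By the Cauchy–Schwarz inequality,
$$\Pr[X>0]\ge\frac{\mathbb E[X]^2}{\mathbb E[X^2]}\ge\frac1{4D+2}.$$

**Connecting it.** Condition on an outcome of rules 1 and 2 with $X>0$, and choose an active target. The coins of rule 3 are independent of this outcome. The target has at most $D$ prefixes of the form $\sigma(C,*)$, and all of them are likely. For each, (4) shows that the values $z_{\sigma,v}/x_\sigma$ of the hubs serving $C$ sum to at least $1/\tau$. Rule 3 opens none of these hubs with probability at most
$$e^{-\kappa/\tau}\le\frac1{2D}.$$
So the target is connected with probability at least $1/2$, and the lemma follows. □

## S3 THE APPROXIMATION GUARANTEE OF HubAPP

*Proof of Theorem 2.* We use the absorbed and scaled weights. The output is feasible, and it is never heavier than $\Theta_0$. As we may take $\alpha,\beta\ge1$, it suffices to consider a tree $T$ that satisfies (1).

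Fix a vertex $r$ of $T$, and condition on the hierarchy sampled for $r$. Take the plan from Theorem 1(a). Let $R$ be its root, $P_1$ its cluster price, and $P_2$ its hub price. By Lemma 2, $LP(R)$ has value at most $P_1+(1+\kappa)P_2$.

Let $I=\lceil(16D+8)\ln k\rceil$. The union of $I$ rounds is a plan with root $R$, after keeping one link into each cluster. By Lemma 4, its expected total price is at most $I(P_1+(1+\kappa)P_2)$, and it misses some group with probability at most
$$k\,e^{-I/(8D+4)}\le1/k.$$
In that event, the output weighs at most $2k^2\le k\,c_\lambda(T)$. Otherwise, Theorem 1(b) applies. Averaging over the hierarchy gives
$$\mathbb E[c_\lambda(\Theta)]\le c_\lambda(T)+2I\cdot O(\log(kN))\cdot\big(c_\lambda(T)+(1+\kappa)\,w(T)\big).$$
Since $I=O(\log^2k)$ and $\kappa=O(N^{1/(h+1)}\log^2k\,\log\log k)$, the theorem follows. □

*Proof of Corollary 1.* (a) Try every $r\in V$. Run HubAPP with $h=\lceil1/\varepsilon\rceil$ on the groups of size at most $s$, together with the group $\{r\}$. Connect $r$ to the remaining groups, of which there are at most $s$, by the algorithm of [5]. Skip either part if it has no original groups.

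The algorithm of [5] is a polynomial-time $O(s^{\varepsilon})$-approximation for directed Steiner trees with $s$ terminals. To apply it, replace each edge by two opposite arcs, add the weight of each vertex to its incoming arcs, and give each group a terminal with free arcs from its vertices.

Return a spanning tree of the lightest union of the two parts. When $r$ lies in an optimal tree, that tree is feasible for both parts. The bound follows from Theorem 2, since $s\le k$.

(b) Choose $h=O(1+\log N/\log\log k)$ such that $N^{1/(h+1)}=O(\log k)$.

(c) Run HubAPP with the regulated weights $w/(\beta w_0)$ and $c/(\alpha c_0)$. By Theorem 2, the expected weight of the output is at most 2. By Markov's inequality, it is at most 4 with probability at least $1/2$. □

## S4 THE HARDNESS FOR SMALL GROUPS

*Proof of Theorem 3.* Let $H_2$ be the binary entropy function. Choose $\delta\le1/16$ such that $1/\delta$ is a positive integer and $H_2(\delta)\le1/(100q)$. Put
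$$p=\binom q2,\quad b=\frac{q+1}{\delta},\quad a=bp,\quad K=2a(a+1),\quad m=\Big\lceil\frac{6\log\nu}{a\ell}\Big\rceil .$$
Since $K\ell\le\log\nu$, we have $6\log\nu\le a\ell m\le7\log\nu$.

**Codewords and tests.** Greedily assign to the vertices of $H$ binary words of length $a\ell m$, such that any two differ in at least a quarter of their positions. This is possible in $\nu^{O(1)}$ time, because $1-H_2(1/4)>1/6$. Read each word as a list of $\ell$ matrices over $\mathbb F_2$, each with $a$ rows and $m$ columns.

A *test* selects one entry position in each of the $\ell$ matrices. The set $\Xi$ of tests has size $(am)^{\ell}\le\nu^7$. The *answer* of a vertex to a test is the string of its $\ell$ selected bits.

Under a uniformly random test, the distance between the answers of two distinct vertices is a sum of $\ell$ independent indicators, with mean at least $\ell/4$. By Hoeffding's inequality [19],
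$$\Pr[\text{the two answers differ in at most }\ell/8\text{ bits}]\le e^{-\ell/32}. \tag{11}$$

**Choices, records and labels.** There are $q$ *slots*, and one *stage* for each of the $p$ pairs of slots. A *choice* is an ordered pair of adjacent vertices of $H$. At a stage, it assigns these vertices to the two slots of that stage. The graph $H$ has a $q$-clique exactly when some sequence of $p$ choices gives each slot a single vertex.

A choice comes with $2\ell$ matrices. A *record* is a list of $2\ell b$ pairs $(x,y)\in\mathbb F_2^m\times\mathbb F_2^a$, with $b$ pairs for each of the $2\ell$ matrix positions. A choice *admits* a record if every pair satisfies $y=Mx$ for the corresponding matrix $M$. Each choice admits exactly $t=2^{2\ell bm}$ records.

A *claim* has one bit for each of the $2\ell$ matrix positions. Given a test and a claim, we turn a record into a *label* as follows. Consider a pair $(x,y)$. Let $(\rho,j)$ be the entry that the test selects in its matrix, and let $\theta$ be the claimed bit. Replace the coordinate $x_j$ by
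$$(1+\theta)\,x_j+y_\rho,$$
and discard $y$. The label is the resulting list of $2\ell b$ vectors. There are $t$ possible labels.

If $y=Mx$, then the coefficient of $x_j$ in the new coordinate is $1+\theta+M_{\rho j}$. So the map on $x$ is a bijection when $\theta=M_{\rho j}$, and its image is half of the space otherwise. This gives the following property.

> (∗) If a claim differs from the answers of a choice in exactly $e$ bits, then the records admitted by that choice produce exactly $2^{-be}\,t$ labels.

**The instance.** A *state* is a sequence of at most $p$ records, and it is *full* if it has $p$ records. Each state is a vertex of weight zero.

For each stage $i$, each state $\sigma$ of length $i-1$, and each choice $\chi$, add a *choice vertex* $(\sigma,\chi)$ of weight $t^{1-i}$. Join it to $\sigma$, and to every state $\sigma\omega$ such that $\chi$ admits the record $\omega$. To make the graph connected, add a *fallback* vertex of weight $2^{\ell}$ adjacent to all other vertices. All edge weights are zero, and $\lambda=0$.

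A *reply* gives an $\ell$-bit string to each slot, and so gives a claim to each stage. For each test $\xi$ and each list of labels $\phi_1,\dots,\phi_p$, create a *test group*. It contains the full states $\omega_1\cdots\omega_p$ for which, under $\xi$, some single reply turns $\omega_i$ into $\phi_i$ for all $i$. There are $k_0=|\Xi|\,t^p$ test groups. They are nonempty, as one sees by taking the zero reply and all $y=0$. Add one further group, consisting of the empty state.

**Sizes.** Given the test, a label determines every $x$ except for one coordinate. So there are at most $2^{a+1}$ options for each pair $(x,y)$, and
$$N\le2^{(a+1)\cdot2\ell bp}=2^{K\ell}.$$
The number of full states is $2^{2a\ell(m+a)}$, which lies between $\nu^{12}$ and $\nu^{15}$. There are at most $\nu^2$ choices, at most $\nu^{21}$ test groups, and $2^{q\ell}\le\nu$ replies. Thus, the instance can be built in $\nu^{O(1)}$ time with an absolute exponent.

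**If $H$ has a $q$-clique.** Use the choices given by the clique. Take every state whose records are admitted by these choices, and take the corresponding choice vertex at each such state that is not full. This is a tree that contains the empty state. It has $t^{i-1}$ choice vertices at stage $i$, so its weight is $p$.

For any test, use the reply formed by the true answers. By (∗) with $e=0$, every list of labels is produced by a full state of the tree. So the tree is feasible.

**If $H$ has no $q$-clique.** Let $T$ be a feasible tree. We may assume that it avoids the fallback vertex, since otherwise its weight is at least $2^{\ell}$.

Let $\sigma\omega$ be a nonempty prefix of a full state in $T$. Consider the state and choice vertices whose state begins with $\sigma\omega$. Apart from the fallback vertex, their only outside neighbors are the vertices $(\sigma,\chi)$ such that $\chi$ admits $\omega$. Since $T$ contains the empty state, it contains one of these neighbors. Fix one for each such prefix.

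Every full state in $T$ now has a sequence of $p$ choice vertices in $T$. The last of these vertices determines all the earlier ones.

For each test group, fix a full state of $T$ in that group and a reply that witnesses its membership. Call a stage *flagged* if its claim differs from the answers of its choice in at least $\delta\ell$ bits. We charge each test group to a choice vertex.

*Case 1: some stage $i$ is flagged.* Charge the group to the choice vertex $(\sigma,\chi)$ of one such stage. Fix this vertex, a test and a reply. The labels before stage $i$ are then determined by $\sigma$. By (∗), there are at most $2^{-b\delta\ell}\,t$ options for the label at stage $i$. There are at most $t^{p-i}$ options for the later labels. So the number of groups charged to $(\sigma,\chi)$ in this case is at most
$$|\Xi|\cdot2^{q\ell}\cdot2^{-(q+1)\ell}\,t\cdot t^{p-i}=k_0\cdot2^{-\ell}\cdot t^{1-i}.$$

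*Case 2: no stage is flagged.* Charge the group to the choice vertex of stage $p$. Fix this vertex, which determines all $p$ choices. As $H$ has no $q$-clique, some slot receives two distinct vertices. Their answers are both within $\delta\ell$ of the string that the reply gives to this slot, so they differ in at most $\ell/8$ bits. By (11), at most $e^{-\ell/32}|\Xi|$ tests are possible.

For each test, the string of every slot lies within distance $\delta\ell$ of a fixed string. So at most $2^{qH_2(\delta)\ell}\le2^{\ell/100}$ replies are possible. The last record has $t$ options, and all labels are then determined. The number of groups charged to the vertex in this case is therefore at most
$$e^{-\ell/32}\,|\Xi|\cdot2^{\ell/100}\cdot t\le k_0\cdot2^{-\ell/32}\cdot t^{1-p}.$$

In both cases, the last factor is the weight of the charged vertex. Summing over the choice vertices of $T$ gives
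$$k_0\le k_0\,\big(2^{-\ell}+2^{-\ell/32}\big)\,w(T).$$
Hence, $w(T)\ge2^{\ell/32-1}$. □

*Proof of Corollary 2.* Fix $q$, take $K$ from Theorem 3, and put
$$\varepsilon=\frac1{64K},\qquad\ell=\lceil64(c_2+1)\log\log\nu\rceil .$$
Then $2^{K\ell}$ is at most a fixed power of $\log\nu$. For large $\nu$, it is at most $\nu$, and it is at most $F(n)$ because $n\ge\nu$.

On the instance of Theorem 3, we have $\log n=O(\log\nu)$. So the assumed algorithm has ratio
$$O\big(2^{\ell/64}\log^{c_2}\nu\big)=o\big(2^{\ell/32}\big).$$
For large $\nu$, it therefore returns a tree of weight less than $2^{\ell/32-1}$ exactly when $H$ has a $q$-clique. If the ratio holds in expectation, Markov's inequality gives such a tree with probability $1-o(1)$ when a clique exists, and no such tree exists otherwise.

Small values of $\nu$ are handled by exhaustive search. The total time is $\nu^{O(c_1)}$, with an exponent independent of $q$. □
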